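# User Capacity in Sparsely Connected Multi-hop CDMA Networks: Two Interferers per Chip with a Fixed Codebook

Claude

*Autonomous unpublished manuscript*

## Abstract

*The energy-efficient power-control game is studied in synchronous multi-hop CDMA networks with independent channel gains, linear receivers, and spreading sequences fixed without knowledge of the gains. For a single receiver, random sequences are known to attain the largest asymptotic user capacity. This is shown to fail with many receivers. If each of $K$ receivers hears $d$ interferers on average, with $\log K\ll d\ll K$, a sparse codebook lets selfish users reach any signal-to-interference-plus-noise ratio (SINR) target at any load below two interferers per chip. The fraction of users in outage can be made arbitrarily small under a power limit that does not grow with $K$. If direct and audible interfering gains have the same law and the target is at least 0 dB, no fixed codebook does better, so the capacity is exactly two. At every network density, the gain over random spreading is at most a factor of two. A strict gain remains in fully connected networks with identically distributed Rayleigh fading and targets above 0 dB.*

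## 1 Introduction

When the nodes of a Code Division Multiple Access (CDMA) network each maximize the bits they deliver per joule, they all use the linear minimum mean-square error (MMSE) receiver and aim for a common SINR $\gamma$ [1, 2]. Beyond a certain load the target cannot be met, and nodes are driven to full power. This load, the user capacity, limits the energy-efficient operation of the network.

For one receiver the limit is well understood. Tse and Hanly [3] showed that random sequences asymptotically support $1+1/\gamma$ users per chip, and Viswanath, Anantharam and Tse [4] showed that no sequences support more. Betz and Poor [1] carried the first result over to multi-hop networks with independent gains, assuming that each node's power depends only on its direct gain. They did not consider the second. Later work adapts the sequences to the channel [5, 6], or studies the rates of randomly generated and masked signatures [7]. An ad hoc network, however, often has to fix its codebook before its topology is known. To our knowledge, the best user capacity under this constraint has not been determined.

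We show that random spreading can be beaten, although the receivers remain linear and only the powers and filters adapt. In sparsely connected networks with independent gains, a fixed codebook supports any load below two interferers per chip, whatever the target. Random spreading tends to one interferer per chip as the target grows. We also prove a converse for all fixed codebooks, which matches when direct and audible gains have the same law and $\gamma\ge1$. The gain arises because power control acts as a peeling decoder spread over the network. A node whose receiver can null its strong interferers needs little power, and the receivers that hear it then have one fewer signal to null.

Our codebook uses spatial coupling [8], which has been applied to CDMA with nonlinear iterative receivers [9, 10]. Its supports form a coupled hypergraph like Walzer's [11]. We analyze it with the potential method of [12, 13], and remove residual outage with a precode as in [14]. The converses start from the trace identity behind [4].

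Sections 2 and 3 give the model and the game. Section 4 contains the capacity theorem, and Section 5 compares fixed codebooks with random spreading at any density. Sections 6 and 7 give numerical values and conclusions.

## 2 System Model

There are $K$ links (users), each with its own receiver, and the processing gain is $N$. As in [1], reception is synchronous. User $k$ transmits with power $p_k\le P$ on a unit vector $\mathbf s_k\in\mathbb R^N$. The noise is white with unit variance.

The power gain of link $k$ is $h_k$, a copy of a positive random variable $H$. The power gain $g_{kj}$ from transmitter $j\ne k$ to receiver $k$ is a copy of a positive variable $G$ with probability $\theta$, and is zero otherwise. All gains are independent. We say that $k$ *hears* $j$ if $g_{kj}>0$, and write $\mathbf g_k=(g_{kj})_j$. Put $d=\theta K$. The *load* is $d/N$.

We consider two limits as $K\to\infty$, with the laws of $G$ and $H$ fixed:

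- In the *dense regime*, $\theta\in(0,1]$ is constant. The case $\theta=1$ is the model of [1, Section 4] with no shared receivers.
- In the *sparse regime*, $\theta\to0$ and $d/\log K\to\infty$.

A *fixed codebook* is a family $(\mathbf s_k)$, possibly random, that is independent of the gains.

With an MMSE receiver, user $k$ has SINR $p_kh_ka_k(\mathbf p,\mathbf g_k)$, where

$$a_k(\mathbf p,\mathbf g)=\mathbf s_k^T\Big(\mathbf I+\sum_{j\ne k}p_jg_j\mathbf s_j\mathbf s_j^T\Big)^{-1}\mathbf s_k .$$

Equivalently,

$$\frac1{a_k(\mathbf p,\mathbf g)}=\min_{\mathbf v^T\mathbf s_k=1}\Big\{\|\mathbf v\|^2+\sum_{j\ne k}p_jg_j(\mathbf v^T\mathbf s_j)^2\Big\}.\tag{1}$$

Thus $1/a_k$ is at least one, and is nondecreasing and concave in $\mathbf p$. Also $1/a_k(t\mathbf p,\mathbf g)<t/a_k(\mathbf p,\mathbf g)$ for $t>1$.

For a target $\gamma>0$, define

$$\mu(z)=\frac z{1+z},\qquad \phi(z)=\mathbb E\,\mu(Gz),\qquad \psi(t)=\mathbb E\,\phi(\gamma t/H)=\mathbb E\Big[\frac{\gamma tG}{H+\gamma tG}\Big].$$

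Without shared receivers, the condition of [1, Theorem 4.1] says that the load is below $1/\psi(1)$.

## 3 The Noncooperative Power-Control Game

Each user chooses a power and a linear receiver to maximize $f(\mathrm{SINR})/p_k$, where $f$ is a sigmoidal efficiency function. Let $\gamma$ be the positive solution of $f(\gamma)=\gamma f'(\gamma)$. By [1, 2], the best response is the MMSE receiver together with the power

$$T_k(\mathbf p)=\min\Big\{P,\ \frac{\gamma}{h_ka_k(\mathbf p,\mathbf g_k)}\Big\}.$$

By (1), $T$ is positive, bounded and monotone, and $T(t\mathbf p)<tT(\mathbf p)$ for $t>1$. Such a map has a unique fixed point, and its iterates converge to it from every nonnegative vector [15, 16]. This point $\mathbf p^*$ is the Nash equilibrium. Monotonicity gives

$$\mathbf p\ge T(\mathbf p)\Rightarrow\mathbf p\ge\mathbf p^*,\qquad \mathbf p\le T(\mathbf p)\Rightarrow\mathbf p\le\mathbf p^*.\tag{2}$$

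In particular, $\mathbf p^*$ is nondecreasing in $P$ and in the gains $g_{kj}$.

A user is *served* if its SINR is at least $\gamma$. At equilibrium, served users have SINR exactly $\gamma$, and the others transmit at power $P$. The *outage* is the expected fraction of unserved users.

We will also freeze user $k$ at a power $x\in[0,P]$ and let the others reach equilibrium. Call the resulting vector $\mathbf p^{k,x}$. It does not depend on $(h_k,\mathbf g_k)$, and (2) applies to its free coordinates. Hence $\mathbf p^{k,x}$ is nondecreasing in $x$, and

$$\mathbf p^{k,tx}\le t\,\mathbf p^{k,x}\quad(t\ge1),\qquad \mathbf p^*=\mathbf p^{k,p_k^*}.\tag{3}$$

## 4 Asymptotically Large Systems: The Capacity of Sparsely Connected Networks

Call a load $\lambda$ *supportable* if, for every $\varepsilon>0$, there are a power limit $P$ independent of $K$ and fixed codebooks of length $N=\lceil d/\lambda\rceil$ whose equilibrium outage has upper limit at most $\varepsilon$. Served users then obtain a number of bits per joule that stays bounded away from zero as the network grows. The *user capacity* $C$ is the supremum of the supportable loads.

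**Theorem 4.1.** *In the sparse regime, for all laws of $G$ and $H$ and all $\gamma>0$,*

$$\max\Big\{2,\frac1{\psi(1)}\Big\}\le C\le\sup_{t>0}\frac{2}{\psi(t)+\psi(1/t)}.\tag{4}$$

*If $G$ and $H$ have the same law, then $C=2$ for every $\gamma\ge1$. If in addition $\log(G/H)$ is unimodal, then $C=\max\{2,1/\psi(1)\}$ for every $\gamma>0$.*

The last condition holds for constant gains and for Rayleigh, Nakagami and log-normal fading. A scale factor between $G$ and $H$ can be absorbed into $\gamma$.

If the power limit may depend on the network, outage can be removed altogether.

**Theorem 4.2.** *In the sparse regime, for every $\lambda<2$ there are fixed codebooks of length $\lceil d/\lambda\rceil$ with the following property. With probability tending to one, for every $\gamma$ there is a finite $P$ at which the equilibrium serves all $K$ users.*

### 4.1 Proof of Theorem 4.1: Necessity

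We observe the network from an extra receiver that takes no part in the game. Let $\mathbf g'$ have $K$ independent entries distributed as $g_{kj}$, independent of everything else.

**Lemma 4.3.** *For any powers $\mathbf p$ determined by the gains and the codebook,*

$$\frac1K\sum_k\mathbb E\,\phi\big(p_ka_k(\mathbf p,\mathbf g')\big)\le\frac Nd .$$

*Proof.* Let $\mathbf R=(\mathbf I+\sum_kp_kg_k'\mathbf s_k\mathbf s_k^T)^{-1}$. The matrix inversion lemma gives

$$\sum_k\mu\big(g_k'p_ka_k(\mathbf p,\mathbf g')\big)=\sum_kp_kg'_k\,\mathbf s_k^T\mathbf R\mathbf s_k=N-\operatorname{tr}\mathbf R.\tag{5}$$

The product $p_ka_k(\mathbf p,\mathbf g')$ does not involve $g_k'$. Averaging the $k$th term over $g'_k$ therefore gives $\theta\,\phi(p_ka_k(\mathbf p,\mathbf g'))$. □

Next we show that, in a sparse network, a user has little effect on its own interference. Put

$$\alpha_k=a_k(\mathbf p^{k,0},\mathbf g_k),\qquad \alpha_k'=a_k(\mathbf p^{k,0},\mathbf g').$$

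Given the codebook and the gains at the other receivers, these two variables are independent and identically distributed (i.i.d.). The pair is independent of $h_k$.

**Lemma 4.4.** *Suppose that $\delta=\theta P\,\mathbb E[G]$ is finite. For any fixed codebook with equilibrium outage $\varepsilon$,*

$$(1+\delta)\frac Nd\ \ge\ \frac1K\sum_k\mathbb E\,\psi(\alpha_k'/\alpha_k)-\varepsilon .$$

*Proof.* Fix $k$. Let $\bar{\mathbb E}$ denote expectation over the gains $(g_{jk})_{j\ne k}$ from transmitter $k$, with all else fixed. The vector $\mathbf p^{k,0}$ does not depend on these gains.

Write $\tilde{\mathbf p}=\mathbf p^{k,P}$. In (1) we have $(\mathbf v^T\mathbf s_k)^2\le\|\mathbf v\|^2$. Moving the expectation inside the minima gives, for $j\ne k$,

$$\bar{\mathbb E}\tilde p_j\le\min\Big\{P,\ \frac\gamma{h_j}\min_{\mathbf v^T\mathbf s_j=1}\Big[(1+\delta)\|\mathbf v\|^2+\sum_{i\ne j,k}(\bar{\mathbb E}\tilde p_i)g_{ji}(\mathbf v^T\mathbf s_i)^2\Big]\Big\}.$$

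So the vector with $r_k=0$ and $r_j=\bar{\mathbb E}\tilde p_j/(1+\delta)$ satisfies $r_j\le T_j(\mathbf r)$ for $j\ne k$. By (2), $\mathbf r\le\mathbf p^{k,0}$. Since $\mathbf p^*\le\tilde{\mathbf p}$, the properties following (1) yield

$$\bar{\mathbb E}\,\frac1{a_k(\mathbf p^*,\mathbf g')}\le\frac{1+\delta}{\alpha_k'}.$$

Also $\mathbf p^*\ge\mathbf p^{k,0}$, so $p_k^*\ge x:=\min\{P,\gamma/(h_k\alpha_k)\}$. The quantity $x$ is constant under $\bar{\mathbb E}$. The function $u\mapsto\phi(x/u)$ is convex and decreasing, and therefore

$$\bar{\mathbb E}\,\phi\big(p_k^*a_k(\mathbf p^*,\mathbf g')\big)\ge\phi\Big(\frac{x\alpha_k'}{1+\delta}\Big)\ge\frac{\phi(x\alpha_k')}{1+\delta}.$$

If $k$ is served, then $x=\gamma/(h_k\alpha_k)$. As $0\le\phi\le1$,

$$\mathbb E\,\phi(x\alpha_k')\ge\mathbb E\,\psi(\alpha_k'/\alpha_k)-\mathbb P\{k\text{ is unserved}\}.$$

Now sum over $k$ and use Lemma 4.3. □

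To prove the upper bound in (4), replace each $g_{kj}$ by $\min\{g_{kj},M\}$. Served users remain served, and $\psi$ changes by at most $\mathbb P\{G>M\}$, uniformly in $t$. For fixed $P$ and $M$, we have $\delta\to0$. Since $\alpha_k$ and $\alpha'_k$ are exchangeable, Lemma 4.4 shows that every supportable load satisfies

$$\frac1\lambda\ge\inf_{t>0}\frac{\psi(t)+\psi(1/t)}2-\mathbb P\{G>M\}-\varepsilon$$

for all $M$ and $\varepsilon>0$. This proves the bound.

Suppose now that $G$ and $H$ have the same law. Put $\Phi(u)=\mathbb E\,\mu(e^uG/H)$, so that $\psi(e^u)=\Phi(\log\gamma+u)$. Since $\mu(z)+\mu(1/z)=1$, we have $\Phi(u)+\Phi(-u)=1$. For $\gamma\ge1$ it follows that $\psi(t)+\psi(1/t)\ge1$, so $C\le2$.

If $\log(G/H)$ is also unimodal, then $\Phi'$ is the convolution of a symmetric unimodal law with the logistic density. It is therefore even and nonincreasing on $[0,\infty)$. For $\gamma\le1$ and $u\ge0$ this gives $\Phi'(\log\gamma+u)\ge\Phi'(\log\gamma-u)$. Integrating, $\psi(t)+\psi(1/t)\ge2\psi(1)$, so $C\le1/\psi(1)$.

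### 4.2 Proof of Theorem 4.1: Sufficiency

Random spreading gives $C\ge1/\psi(1)$; this is proved independently in Section 5.2. Here we show that every $\lambda<2$ is supportable. Choose integers $w\ge2$, $W$ and $L$, in that order, so large that

$$\lambda'\Big(1+\frac wW\Big)<2-\frac1w,\qquad\text{where }\lambda'=\lambda\,\frac{L+W-1}{L}.\tag{6}$$

Form $L+W-1$ blocks of $\lfloor N/(L+W-1)\rfloor$ chips each. Every user $k$ independently draws a uniform *position* $\ell\in\{1,\dots,L\}$. It then draws a uniform $w$-element subset $S_k$ of the chips in blocks $\ell,\dots,\ell+W-1$. Its sequence equals $1/\sqrt w$ on $S_k$ and zero elsewhere.

We first bound the equilibrium powers by a recursion that does not involve $P$. Let $\mathcal N_k$ consist of $k$ and the users it hears. Put $r_{kk}=1$, and $r_{ki}=\sqrt{\gamma g_{ki}/h_i}$ for the other $i\in\mathcal N_k$. For $j\in\mathcal N_k$ and $c\in S_j$, set $V_0(k,j,c)=\infty$ and

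$$\begin{aligned}U_t(i)&=\min_{c'\in S_i}V_t(i,i,c'),\\ V_{t+1}(k,j,c)&=\sqrt w+\sum_{\substack{i\in\mathcal N_k\setminus\{j\}\\ c\in S_i}}\min\Big\{\min_{c'\in S_i\setminus\{c\}}V_t(k,i,c'),\ r_{ki}U_t(i)\Big\}.\end{aligned}\tag{7}$$

The two terms in braces are two ways to deal with an interferer on chip $c$. Receiver $k$ may null it using another of its chips, or its power may already be bounded.

**Lemma 4.5.** *For all $P$, $t$ and $k$, we have $1/a_k(\mathbf p^*,\mathbf g_k)\le U_t(k)^2$. Hence $p_k^*\le\gamma U_t(k)^2/h_k$, and $k$ is served if this bound is at most $P$.*

*Proof.* Write $a_k=a_k(\mathbf p^*,\mathbf g_k)$, and let $\mathbf v=(\mathbf I+\sum_{i\ne k}p_i^*g_{ki}\mathbf s_i\mathbf s_i^T)^{-1}\mathbf s_k$. Then

$$\mathbf v=\sum_{i\in\mathcal N_k}u_{ki}\mathbf s_i,\qquad a_k=\|\mathbf v\|^2+\sum_{i\ne k}p_i^*g_{ki}(\mathbf s_i^T\mathbf v)^2,$$

where $u_{kk}=1$ and $u_{ki}=-p_i^*g_{ki}\mathbf s_i^T\mathbf v$ for $i\ne k$. In particular, $|v_c|\le\sqrt{a_k}$ for every chip $c$, and $|u_{ki}|\le\sqrt{p_i^*g_{ki}a_k}$ for $i\neq k$.

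We claim that $|u_{kj}|\le\sqrt{a_k}\,V_t(k,j,c)$ for all admissible triples. The case $j=k$ is the lemma. The claim is trivial for $t=0$.

If it holds for $t$, then $p_i^*\le\gamma U_t(i)^2/h_i$ for every $i$. Thus $|u_{ki}|\le\sqrt{a_k}\,r_{ki}U_t(i)$ for $i\in\mathcal N_k\setminus\{k\}$, and the hypothesis gives the same bound for $i=k$. It also gives $|u_{ki}|\le\sqrt{a_k}\,V_t(k,i,c')$ for each $c'\in S_i$. Coordinate $c$ of $\mathbf v$ reads

$$u_{kj}=\sqrt w\,v_c-\sum_{i\in\mathcal N_k\setminus\{j\},\ c\in S_i}u_{ki},$$

and the triangle inequality gives the claim for $t+1$. □

Define $y_b^0=1$ for every block $b$, and

$$z_\ell^t=\frac1W\sum_{b=\ell}^{\ell+W-1}(y_b^t)^2,\qquad y_b^{t+1}=1-\exp\Big(-y_b^t\,\frac{\lambda'w}W\sum_{\ell=b-W+1}^{b}(z_\ell^t)^{w-1}\Big).\tag{8}$$

The first formula applies for $1\le\ell\le L$, and $z_\ell^t=0$ otherwise.

**Lemma 4.6.** *Fix $t$. Given that user $k$ has position $\ell$, the law of $U_t(k)$ converges in total variation to a law on $[0,\infty]$ with mass $\big(W^{-1}\sum_{b=\ell}^{\ell+W-1}y_b^t\big)^w$ at infinity.*

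*Proof.* Expand (7) to depth $t$, one triple at a time, starting with only the root user exposed. A triple $(k,j,c)$ asks which users $i\neq j$ in $\mathcal N_k$ use chip $c$. When a new user $i$ is found, expose its position, $S_i$, $h_i$ and $g_{ki}$.

The data consisting of a user's position, support, direct gain and outgoing gains are independent across users. For $i\ne k$, the event $\{g_{ki}>0,\ c\in S_i\}$ has probability $O(\theta/N)=O(1/K)$. Two such events for the same $i$ and different pairs $(k,c)$ have joint probability

$$O(\theta/N^2+\theta^2/N)=o(1/K).$$

Consequently, boundedly many earlier queries at other pairs have a vanishing effect on the answer to a new query. If $c$ is in block $b$, the numbers of new users found at the positions whose windows contain $b$ converge to independent Poisson variables of mean $\lambda'w/W$. The other $w-1$ chips of such a user lie in asymptotically independent uniform blocks of its window.

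While boundedly many users are exposed, each of the following has probability $o(1)$:

- A new user found on chip $c$ has another chip belonging to some other exposed user. This has probability $O(1/N)$.
- An exposed user is heard by an exposed user other than the one whose receiver found it. This has probability $O(\theta)$.

Outside these events, the queried pairs $(k,c)$ are distinct and all users found are new. The Poisson tree just described is almost surely finite to depth $t$. Truncating its size therefore couples the expansion to this tree with probability $1-o(1)$.

In the tree, a user found in block $b$, with other chips in blocks $b_1,\dots,b_{w-1}$, generates $2w-1$ triples. Those at the same receiver have blocks $b_1,\dots,b_{w-1}$. Those at its own receiver have blocks $b,b_1,\dots,b_{w-1}$. Given these labels, their subtrees are independent.

Suppose inductively that $V_t$ is infinite with probability $y_b^t$ at a triple in block $b$. A user's term in (7) is infinite exactly when all $2w-1$ of its values are. For a user at position $\ell$, this has probability $y_b^t(z_\ell^t)^{w-1}$. Poisson thinning gives (8). Finally, $U_t(k)$ is infinite exactly when all $w$ of its triples have infinite value. □

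**Lemma 4.7.** *Under (6), $y_b^t\to0$ as $t\to\infty$ for every $b$.*

*Proof.* Let $Y(v)$ be the largest root in $[0,1]$ of $y=1-e^{-vy}$. It is continuous and nondecreasing, and vanishes for $v\le1$. For $v>1$ its inverse is $y\mapsto-\log(1-y)/y$. Put $F=Y^2$ and $Q(z)=\lambda'wz^{w-1}$. On sequences indexed by $\mathbb Z$, define

$$\Psi(z)_\ell=\frac{\mathbf 1\{\ell\ge1\}}W\sum_{b=\ell}^{\ell+W-1}F(v_b),\qquad v_b=\frac1W\sum_{\ell=b-W+1}^bQ(z_\ell).$$

The iterates (8) decrease, and their limit satisfies $z^\infty\le\Psi(z^\infty)$. The map $\Psi$ is monotone and preserves nondecreasing sequences. Its iterates from $(\mathbf 1\{\ell\ge1\})_\ell$ therefore decrease to a fixed point $z\ge z^\infty$ that is nondecreasing in $\ell$. It suffices to show that $\zeta=\lim_{\ell\to\infty}z_\ell$ is zero.

Suppose that $\zeta>0$. Put $v=Q(\zeta)$, so that $\zeta=F(v)$, and put $y=\sqrt\zeta$. Exchanging sums of nonnegative terms gives

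$$\sum_\ell z_\ell\big(Q(z_\ell)-Q(z_{\ell-1})\big)=\sum_bF(v_b)(v_b-v_{b-1}).$$

The left side is at least $\int_0^\zeta xQ'(x)\,dx=v\zeta-\lambda'\zeta^w$. Since $0\le v_b-v_{b-1}\le v/W$, the right side is at most

$$\int_0^vF(x)\,dx+\frac{v\zeta}W=v\zeta+2\int_0^y\log(1-x)\,dx+\frac{\lambda'w\zeta^w}W,$$

where we integrated by parts using the inverse of $Y$. Hence

$$\lambda'\Big(1+\frac wW\Big)\zeta^w\ \ge\ 2\sum_{i\ge2}\frac{y^i}{i(i-1)}\ \ge\ 2y^{2w}\sum_{i=2}^{2w}\frac1{i(i-1)}=\Big(2-\frac1w\Big)\zeta^w .$$

This contradicts (6). □

Given $\varepsilon>0$, Lemmas 4.6 and 4.7 provide $t$ and $M$ such that $\limsup_K\mathbb P\{U_t(k)>M\}\le\varepsilon/2$. Choose $P$ with $\mathbb P\{H<\gamma M^2/P\}\le\varepsilon/2$. By Lemma 4.5, the outage has upper limit at most $\varepsilon$. This proves Theorem 4.1. □

### 4.3 Proof of Theorem 4.2

Build the codebook of Section 4.2 for a load in $(\lambda,2)$. This leaves $N_0\ge\delta d$ chips unused, for some constant $\delta>0$. On these chips, append to the sequences unit vectors of which any $N_0$ are linearly independent, such as normalized Vandermonde vectors. Divide each sequence by $\sqrt2$.

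Lemma 4.5 remains valid with $\sqrt{2w}$ in place of $\sqrt w$ in (7). This change does not affect which values are finite. Put $\varepsilon=\delta/(2e)$. With probability tending to one, both of the following hold:

1. At most $\varepsilon K$ users have $U_t(k)=\infty$ for all $t$.
2. Every nonempty set of at most $\varepsilon K$ users contains one that hears fewer than $\delta d$ members of the set.

The first follows from Lemmas 4.6 and 4.7 and Markov's inequality. For the second, a violating set of size $n$ contains at least $\delta dn$ nonzero gains. By the Chernoff bound, this has probability at most $(en\theta/\delta d)^{\delta dn}\le2^{-\delta dn}$. The sum $\sum_{n\ge1}K^n2^{-\delta dn}$ tends to zero. Neither property depends on $\gamma$.

Assume both properties and fix $\gamma$. Let $X$ be the set of users whose equilibrium power is unbounded as $P\to\infty$. By Lemma 4.5, $|X|\le\varepsilon K$.

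If $X$ is nonempty, some $k\in X$ hears at most $N_0-1$ members of $X$. There is a filter $\mathbf v$ on the appended chips that nulls these members and has $\mathbf v^T\mathbf s_k=1$. By (1), $1/a_k$ stays bounded as $P\to\infty$, and so does $p_k^*$. This is a contradiction. Thus all powers are bounded, and every user is served once $P$ exceeds their bound. □

## 5 Comparison with Random Spreading

The next bounds hold for finite networks of any density, under any power limit.

**Theorem 5.1.** *Consider any fixed codebook, and let $\varepsilon$ be the outage.*

1. *If the powers depend only on the codebook and the direct gains, then $N/d\ge\psi(1)-\varepsilon$.*
2. *At the Nash equilibrium, $N/d\ge(\psi(1)-\varepsilon)/2$.*

Part 1 shows that, under the restriction on powers made in [1], the Betz–Poor threshold limits every fixed codebook. The gain in Theorem 4.1 therefore requires powers that respond to interference. Since $\psi(1)\to1$ as $\gamma\to\infty$, part 2 shows that the constant two in Theorem 4.2 is sharp.

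The gain also requires a different codebook. Define $C_{\rm rand}$ like $C$, but with sequences whose entries are i.i.d. and uniform on $\{\pm1/\sqrt N\}$.

**Theorem 5.2.** *In both regimes, $C_{\rm rand}=1/\psi(1)$ and $C\le2C_{\rm rand}$. In the dense regime, $C>C_{\rm rand}$ provided that $g_{kj}$ is not almost surely constant and*

$$\mathbb E\Big[\frac{Z(1-Z)}{(1+Z)^3}\Big]<0,\qquad Z=\frac{\gamma G}H.\tag{9}$$

As a function of $\log Z$, the integrand in (9) is odd, and negative on the positive axis. If $G$ and $H$ are exponential with the same mean, then $\log Z$ is logistic with center $\log\gamma$. So (9) holds for such Rayleigh fading whenever $\gamma>1$.

### 5.1 Proof of Theorem 5.1

For part 1, replacing $\mathbf g'$ by $\mathbf g_k$ does not change the $k$th expectation in Lemma 4.3. A served user has $p_ka_k\ge\gamma/h_k$. That expectation is therefore at least $\psi(1)-\mathbb P\{k\text{ is unserved}\}$.

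For part 2, fix $k$, and condition on the codebook, $h_k$ and the gains at the other receivers. By (1) and (3), the function

$$\Gamma(x,\mathbf g)=xh_ka_k(\mathbf p^{k,x},\mathbf g)$$

is nondecreasing in $x$. Let $x$ be the equilibrium power of $k$, and let $E$ be the event that $k$ is served. Define $x'$ and $E'$ in the same way for the network with $\mathbf g_k$ replaced by $\mathbf g'$. On $E'\cap\{x\ge x'\}$,

$$h_kp_k^*a_k(\mathbf p^*,\mathbf g')=\Gamma(x,\mathbf g')\ge\Gamma(x',\mathbf g')=\gamma .$$

If $x'<x$, then $x'<P$ and $E'$ holds. Hence $E$ is contained in the union of $E'\cap\{x\ge x'\}$ and $E\cap\{x'\ge x\}$. These two events have the same conditional probability, so

$$\mathbb E\,\phi\big(p_k^*a_k(\mathbf p^*,\mathbf g')\big)\ge\tfrac12\mathbb E\big[\phi(\gamma/h_k)\mathbf 1_E\big]\ge\tfrac12\big(\psi(1)-\mathbb P(E^c)\big).$$

Lemma 4.3 completes the proof. □

### 5.2 Proof of Theorem 5.2

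We may take $K$ even, since an added user only increases interference. Pair each user $k$ with a partner $\bar k$. Give the two users random binary sequences whose signs on each chip have correlation $\rho\in[0,1)$, independently across chips and pairs. The case $\rho=0$ is random spreading, and we use $\rho>0$ only in the dense regime. Put

$$A(\eta,u)=\eta\big(1-\rho^2\mu(\eta u)\big).$$

This function increases in $\eta$ and is nonincreasing in $u$. Below, $G$ and $g$ are fresh independent variables, with $g$ distributed as $g_{kj}$. We start with a paired form of the Tse–Hanly equation.

**Lemma 5.3.** *Let $d/N\to\lambda$. Let every $p_k$ be the same fixed function of $(h_k,h_{\bar k},g_{k\bar k},g_{\bar kk})$, depending only on $h_k$ if $\rho=0$. Let $\eta_*$ solve*

$$\eta+\lambda\,\mathbb E\,\mu\big(p_1G\,A(\eta,p_2g)\big)=1.\tag{10}$$

*If $0<\eta_-<\eta_*<\eta_+$, then with probability tending to one, for all $k$,*

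$$A(\eta_-,p_{\bar k}g_{k\bar k})\le a_k(\mathbf p,\mathbf g_k)\le A(\eta_+,p_{\bar k}g_{k\bar k}).$$

*Proof.* Let $\mathbf R_k$ be the inverse covariance at receiver $k$ with users $k$ and $\bar k$ omitted, and let $\tau_k=\operatorname{tr}\mathbf R_k/N$. For any pair $j,\bar j$, including $k,\bar k$, let $\mathbf R$ be this inverse with that pair omitted as well. Its trace is within $2$ of $N\tau_k$. Put $\mathbf M=[\mathbf s_j\ \mathbf s_{\bar j}]^T\mathbf R\,[\mathbf s_j\ \mathbf s_{\bar j}]$.

We use the Hanson–Wright inequality [17] in the following form. Suppose $\sqrt N\mathbf s$ has independent, centered, uniformly bounded entries, and $\mathbf R$ is fixed with $\|\mathbf R\|\le1$. Then $\mathbf s^T\mathbf R\mathbf s$ deviates from its mean by more than $\xi\le1$ with probability at most $2e^{-cN\xi^2}$, for a constant $c>0$.

Apply this to $\mathbf s_j$, $\mathbf s_{\bar j}$ and their sum. Since $N/\log K\to\infty$, there is a sequence $\xi\to0$ such that, with probability tending to one, for all $k$ and $j$,

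$$(\tau_k-\xi)_+\,\boldsymbol\Omega\preceq\mathbf M\preceq(\tau_k+\xi)\,\boldsymbol\Omega,\qquad\boldsymbol\Omega=\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}.$$

Restoring $\bar j$ at received power $u$ changes $M_{11}$ to

$$M_{11}-\frac{uM_{12}^2}{1+uM_{22}}=\min_x\big\{(1,x\sqrt u)\,\mathbf M\,(1,x\sqrt u)^T+x^2\big\}.$$

This is monotone in $\mathbf M$ and equals $A(\eta,u)$ when $\mathbf M=\eta\boldsymbol\Omega$. Identity (5) therefore gives $D_k((\tau_k-\xi)_+)\le1\le D_k(\tau_k+\xi)$, where

$$D_k(\eta)=\eta+\frac1N\sum_{j\ne k,\bar k}\mu\big(p_jg_{kj}A(\eta,p_{\bar j}g_{k\bar j})\big).$$

The contributions of different pairs to this sum are independent. Each lies in $[0,2]$ and is nonzero with probability at most $2\theta$. Bernstein's inequality and a union bound give $\max_k|D_k(\eta_*)-1|\to0$ in probability. Since $D_k$ has slope at least one, $\max_k|\tau_k-\eta_*|\to0$ in probability. Taking $j=k$ finishes the proof. □

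*Supportable loads.* For each pair, let $(x_k,x_{\bar k})$ be the least positive solution of

$$x_kh_k\big(1-\rho^2\mu(x_{\bar k}g_{k\bar k})\big)=\gamma$$

and the same equation with $k$ and $\bar k$ exchanged. It exists by bounded monotone iteration. Set

$$\psi_\rho=\mathbb E\,\mu\big(x_1G(1-\rho^2\mu(x_2g))\big),$$

so that $\psi_0=\psi(1)$. Suppose that $\lambda\psi_\rho<1$. Choose $0<\eta_-<1-\lambda\psi_\rho$ and put $p_k=\min\{P,x_k/\eta_-\}$.

For large $P$, bounded convergence shows that the left side of (10) at $\eta_-$ is less than one. By Lemma 5.3, with probability tending to one, $\gamma/(h_ka_k(\mathbf p,\mathbf g_k))\le x_k/\eta_-$ for all $k$. Then $\mathbf p^*\le\mathbf p$ by (2), and every user with $x_k\le P\eta_-$ is served. So $\lambda$ is supportable. In particular, $C_{\rm rand}\ge1/\psi(1)$.

*The limit of random spreading.* Take $\rho=0$, fix $P$, and let $\eta_0$ solve

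$$\eta+\lambda\,\mathbb E\,\mu\big(G\min\{P\eta,\gamma/H\}\big)=1 .$$

For $\eta_+>\eta_0$, put $p_k=\min\{P,\gamma/(h_k\eta_+)\}$. The root of (10) is then below $\eta_+$. With probability tending to one, Lemma 5.3 gives $\mathbf p\le T(\mathbf p)$, and hence $\mathbf p^*\ge\mathbf p$. Every user with $h_k<\gamma/(P\eta_+)$ is then unserved.

Letting $\eta_+\downarrow\eta_0$, the lower limit of the outage is at least $\mathbb P\{H<\gamma/(P\eta_0)\}$. By the equation for $\eta_0$, this is at least $\psi(1)-1/\lambda$. Thus $C_{\rm rand}=1/\psi(1)$, and Theorem 5.1 gives $C\le2C_{\rm rand}$.

*The strict gain.* Put $\kappa=\rho^2$ and $\chi(z)=\log(1-\kappa\mu(z))$, and let $\kappa\to0$. All error terms below are uniform in the gains. We have $\chi=-\kappa\mu+O(\kappa^2)$, and $\chi$ is $O(\kappa)$-Lipschitz in $\log z$. Hence $\log x_2=\log\tilde x+O(\kappa^2)$, where

$$\tilde x=\frac{\gamma}{h_2}\,e^{-\chi(\gamma g_{21}/h_1)}$$

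does not depend on $g_{12}$. With $Z=\gamma G/h_1$ and $\Delta=\chi(\tilde xg)-\chi(\tilde xg_{12})$,

$$\psi_\rho=\mathbb E\,\mu\big(Ze^{\chi(x_2g)-\chi(x_2g_{12})}\big)=\mathbb E\,\mu(Ze^\Delta)+O(\kappa^3).$$

Given $(Z,\tilde x)$, the variable $\Delta$ has mean zero. Moreover $\Delta=\kappa B+O(\kappa^2)$, where $B=\mu(\gamma g_{12}/h_2)-\mu(\gamma g/h_2)$ is independent of $Z$. Taylor's theorem gives

$$\psi_\rho=\psi(1)+\frac{\kappa^2}2\,\mathbb E\Big[\frac{Z(1-Z)}{(1+Z)^3}\Big]\mathbb E[B^2]+O(\kappa^3).$$

Since $g$ is not constant, $\mathbb E[B^2]>0$. Under (9), a small $\rho>0$ therefore gives $C\ge1/\psi_\rho>1/\psi(1)$. □

## 6 Numerical Results

The efficiency function used in [1] gives $\gamma\approx6.47$. Table 1 evaluates our formulas at this target in the sparse regime; the entries are not simulations. Without fading, $\psi(1)=\gamma/(1+\gamma)$. With identically distributed Rayleigh fading, $\psi(1)=\gamma(\gamma-1-\log\gamma)/(\gamma-1)^2$.

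A simple codebook already obtains part of the gain. Let each user pick two chips uniformly at random, so that $w=2$ and $W=L=1$. Then (8) becomes $y\mapsto1-e^{-2\lambda y^3}$. Its iterates tend to zero when

$$\lambda<\min_{0<y<1}\frac{-\log(1-y)}{2y^3}\approx1.54,$$

and Lemmas 4.5 and 4.6 show that these loads are supportable.

| | Random spreading | Two random chips (lower bound) | Capacity $C$ | $C/C_{\rm rand}$ |
|---|---|---|---|---|
| No fading | 1.15 | 1.54 | 2 | 1.73 |
| Rayleigh fading | 1.28 | 1.54 | 2 | 1.56 |

**Table 1. Supportable interferers per chip at $\gamma=6.47$.**

Operating close to capacity requires a high power limit, for every codebook. To see this, take $G=H=1$ and $P\ge\gamma>1$. Then

$$\psi(t)+\psi(1/t)-1=\frac{\gamma^2-1}{(1+\gamma t)(1+\gamma/t)},$$

which is positive, and is at least $(\gamma-1)/(2(\gamma+1))$ for $t\in[1/2,2]$. A served user has $\alpha_k\in(1/P,1]$, a range covered by $\lceil\log_2P\rceil$ dyadic intervals. Since $\alpha_k$ and $\alpha'_k$ are conditionally i.i.d., they fall in the same one of these intervals with probability at least $\mathbb P\{k\text{ is served}\}^2/\lceil\log_2P\rceil$. If the limiting outage is at most $\varepsilon\le1$, Lemma 4.4 gives

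$$\frac1\lambda+\varepsilon\ \ge\ \frac12+\frac{(\gamma-1)(1-\varepsilon)^2}{4(\gamma+1)\lceil\log_2P\rceil}.$$

As $\lambda\uparrow2$ and $\varepsilon\to0$, the power limit must therefore grow at least exponentially in $1/(2-\lambda+\varepsilon)$.

## 7 Conclusion

The optimality of random spreading for user capacity does not extend from one receiver to many. In sparsely connected networks with independent gains, a fixed codebook and selfish power control support any load below two interferers per chip. This is the exact capacity when direct and audible gains have the same law and the target is at least 0 dB. At every density, the gain over random spreading is at most a factor of two. The exact capacity remains open in general for the dense regime, and for sparse networks whose gain laws separate the two bounds in (4). Networks whose gains are correlated through their geometry are not covered by these proofs.
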